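# Minimax Regret for Pricing Many Products under Nonparametric Choice Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller repeatedly prices $d$ substitutable products and sees only which product, if any, each of $T$ buyers takes. Demand maximizes an unknown nonparametric utility and is regular, meaning that revenue is concave in the purchase probabilities. We determine the joint dependence of the minimax regret on $d$ and $T$, up to logarithms, in four settings. If revenue is both smooth and strongly concave, the rate is $\sqrt{dT}$ for all $T\ge d$. Under either condition alone it is $d^{1/3}T^{2/3}$ for $d\le T\le d^4$. Under regularity alone it is $d^{1/4}T^{3/4}$ for $d\le T\le d^3$. One algorithm, with four parameter schedules, attains all these rates. It obtains the entire revenue gradient from the prices that support two proportional demand vectors, and never estimates a cross-price elasticity.

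| | Conditions on revenue | Upper bound | Matching lower bound |
|---|---|---|---|
| Besbes and Zeevi (2012)† | concave, Lipschitz demand | $\widetilde O(T^{(d+2)/(d+3)})$ | – |
| Miao and Wang (2025)† | smooth, strongly concave | $\widetilde O(d^{3.5}\sqrt T)+o(\sqrt T)$ | in $T$ only |
| Miao and Wang (2024)† | smooth, strongly concave | $\widetilde O(d^{3.25}\sqrt T)$ | in $T$ only |
| Singla and Wang (2023) | concave, $d=1$ | $\widetilde O(\sqrt T)$ | $d=1$ |
| **This work** | smooth, strongly concave | $\widetilde O(\sqrt{dT})$ | all $T\ge d$ |
| **This work** | smooth, concave | $\widetilde O(d^{1/3}T^{2/3})$ | $d\le T\le d^4$ |
| **This work** | strongly concave | $\widetilde O(d^{1/3}T^{2/3})$ | $d\le T\le d^4$ |
| **This work** | concave | $\widetilde O(d^{1/4}T^{3/4})$ | $d\le T\le d^3$ |

*Table 1: Regret for pricing with nonparametric demand. † These works also handle inventory constraints, state their conditions in the Euclidean geometry, and do not assume utility maximization or substitution.*

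## 1 INTRODUCTION

This paper concerns multi-product dynamic pricing, a bandit problem in which the action is a price vector and the feedback is one buyer's choice. Revenue is usually not concave in prices. The standard structural condition, called regularity (Gallego and van Ryzin, 1997), asks that it be concave as a function of demand. The seller cannot choose demand directly, however, and does not know which prices induce it.

Nonparametric methods follow two routes. One estimates the demand function globally and suffers from the curse of dimensionality. The other estimates its $d\times d$ Jacobian locally. This gives $\sqrt T$ regret, but it requires smoothness, strong concavity and a well-conditioned Jacobian. The best published bound we know, $\widetilde O(d^{3.25}\sqrt T)$, is informative only after about $d^{6.5}$ buyers. The optimal dependence on the number of products has remained open.

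We resolve this question for choice demand that maximizes a utility, over the ranges in Table 1. Revenue is then the derivative of utility along the ray through the demand vector. A finite difference along that one direction gives a concave surrogate, whose full gradient is a difference of two price vectors.

Two obstacles remain. First, these price vectors must be learned from purchases, and demand may be arbitrarily steep. Second, their errors are divided by the width of the finite difference, and the usual way of removing the resulting bias produces heavy tails. We address both with entrywise confidence bounds on prices. These bounds tighten monotonically, so every large correction to the gradient is negative, which exponential weights can tolerate.

**Main Contributions**

- We prove regret $\widetilde O(d^{1/\kappa}T^{1-1/\kappa})$, where $\kappa\in\{2,3,4\}$ depends on the curvature of revenue. For smooth and strongly concave revenue this is $\widetilde O(\sqrt{dT})$, the rate of a $d$-armed bandit.
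- We prove a lower bound of order $\min\{T,\ d^{1/\kappa}T^{1-1/\kappa},\ d\sqrt T\}$ in each setting. Thus neither curvature condition can be dropped from the $\sqrt{dT}$ result.
- We show that $\widetilde O(d/\sigma^2)$ buyers suffice to bracket every coordinate of the inverse demand, with weighted root-mean-square width $\widetilde O(\sigma)$. This needs no Lipschitz condition on demand.

### 1.1 Related Work

The closest results are those of Miao and Wang (2024, 2025), which follow Besbes and Zeevi (2012) and Chen et al. (2019). For one product, Kleinberg and Leighton (2003) obtain $T^{2/3}$ regret in general, and Singla and Wang (2023) obtain $\sqrt T$ under regularity. For generic smooth and strongly concave bandits, regret of order $\min\{T,d\sqrt T\}$ is unavoidable (Shamir, 2013), so our rates rely on the structure of choice.

Optimizing over demand in an outer loop and finding supporting prices in an inner loop is due to Roth et al. (2016), who treat profit from a single buyer with zeroth-order optimization. Roth et al. (2017) extend the scheme to random buyers and use prices as gradients of welfare. Our objective is revenue, whose gradient involves second derivatives of utility.

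Replacing such derivatives by the difference of two nearby lower-level solutions is the device behind first-order bi-level methods (Kwon et al., 2023). Zeng et al. (2026) implement it with two separately sampled trajectories. Proportional discounts are a classical rounding tool in mechanism design (Balcan et al., 2008). We also use randomized multilevel debiasing (Rhee and Glynn, 2015; Asi et al., 2021), optimistically biased gain estimates (Auer et al., 2002), and curvature relative to a mirror map (Lu et al., 2018).

## 2 FORMULATION

For $x\ge0$ write $|x|=\sum_{i=1}^d x_i$. Let $\Delta=\{x\in\mathbb R^d_{\ge0}:|x|\le1\}$, and let $x_0=1-|x|$ denote the no-purchase probability. Inequalities, minima and maxima between vectors are entrywise.

In round $t$ the seller posts $p_t\in\mathbb R^d$. Prices are measured net of unit cost and may be negative. The seller observes $\xi_t\in\{0,e_1,\dots,e_d\}$, whose conditional mean given the past is $D(p_t)\in\Delta$. With $R(p)=\langle p,D(p)\rangle$ and $R^\star=\sup_pR(p)$, the regret is
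$$\mathrm{Reg}(T)=\sum_{t=1}^T\mathbb E[R^\star-R(p_t)].$$

**Assumption 1 (Utility Maximization and Substitution).** There is a continuous concave $v:\Delta\to\mathbb R$, differentiable in the interior, such that $D(p)$ is the unique maximizer of $v(x)-\langle p,x\rangle$ for every $p$. For each product $i$ and each $j\in\{0,\dots,d\}\setminus\{i\}$, the probability $D_j(p)$ is nondecreasing in $p_i$.

This holds for unit-demand buyers with arbitrarily correlated, integrable valuations that have a positive joint density. It also covers perturbed-utility models with no such representation (see Hofbauer and Sandholm, 2002).

### 2.1 Inverse Demand and Regularity

For interior $x$, the price vector $P(x)=\nabla v(x)$ satisfies $D(P(x))=x$. Revenue as a function of demand is
$$r(x)=\langle P(x),x\rangle\le R^\star .$$

**Assumption 2 (Regularity).** The function $r$ is concave on the interior of $\Delta$.

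**Assumption 3 (Scale and Coverage).** There are known $M\ge1$ and $\delta\in(0,1/2]$ such that $\|P(x)\|_\infty\le M\log(1/\min_{0\le i\le d}x_i)$ for all interior $x$, and $R^\star$ is attained at some $p^\star$ with $D_0(p^\star)\ge\delta$.

The first condition follows from subexponential tails of the valuations. The second says that the optimal prices do not serve every buyer.

## 3 ALGORITHM DEVELOPMENT

### 3.1 Preliminaries – A Finite-Difference Surrogate

Since $\frac{d}{d\lambda}v(\lambda x)=r(\lambda x)/\lambda$, we set $x^\pm=(1\pm w)x$ for a small width $w$ and define
$$r_w(x)=\frac{v(x^+)-v(x^-)}{2w}=\frac1{2w}\int_{1-w}^{1+w}\frac{r(\lambda x)}{\lambda}\,d\lambda. \tag{1}$$
The integral shows that $r_w$ is concave. The difference shows that
$$\nabla r_w(x)=\frac{(1+w)P(x^+)-(1-w)P(x^-)}{2w}. \tag{2}$$
An upper bound on $P(x^+)$ and a lower bound on $P(x^-)$ therefore bound every coordinate of the gradient from above.

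### 3.2 Bracketing the Inverse Demand

Let $\varepsilon_0$ be the largest power of two not exceeding $(\delta/16)^2$, and put
$$B=M\log(4dT/\delta),\qquad Z=9B/\delta,\qquad L=C_0\log(dTZH/\mu).$$
Here $C_0$ is a sufficiently large absolute constant. The constants $H,\mu$ are defined in Section 4, and are read as $1$ in this formula when the corresponding assumption is not made.

A *run* with target $z$ and accuracy $\sigma$ uses the step size $a=\sigma^2/(Ld)$ for $n=\lceil5ZL/a\rceil$ rounds:
$$p_{t+1,i}=p_{t,i}+a\,(\xi_{t,i}/z_i-1). \tag{3}$$
A target slightly below $y$ keeps prices above $P(y)$, up to a margin. A larger shift of the target allows a smaller margin, but may move some prices too far. The best trade-off differs across products, so we try all dyadic margins.

> **Algorithm 1:** $\mathrm{Bracket}(y,\varepsilon,\sigma_{\rm end})$
>
> Initialize $p=0$, $\overline P=B\mathbf 1$, $\underline P=-B\mathbf 1$. Each run starts from the current $p$.
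>
> For epochs $\sigma=\varepsilon_0,\varepsilon_0/2,\dots,\sigma_{\rm end}$, using runs of accuracy $\sigma$:
> 1. If $\sigma>\varepsilon$, perform one run with target $y+(\sigma/d)\mathbf 1$.
> 2. Otherwise, for $\rho=\sigma,2\sigma,4\sigma,\dots,1$ and $s=\sigma^2/(\rho d)$:
>    - run with target $y-s\mathbf 1$, then set $\overline P\leftarrow\min\{\overline P,\ p+2\rho\mathbf 1\}$;
>    - run with target $y+s\mathbf 1$, then set $\underline P\leftarrow\max\{\underline P,\ p-2\rho\mathbf 1\}$.
> 3. Store the current bounds as $\overline P_\sigma(y)$ and $\underline P_\sigma(y)$.

### 3.3 Mirror Ascent with Monotone Multilevel Estimates

Let $\phi(x)=\sum_{i=1}^dx_i\log x_i$, and let $\mathrm{KL}(x',x)=\sum_{i=1}^d(x_i'\log(x_i'/x_i)-x_i'+x_i)$ be its Bregman divergence. Define
$$X_\varepsilon=\{x:\ x\ge(8\varepsilon/d)\mathbf 1,\ |x|\le1-\delta\},\qquad \bar x=(1-\delta)\mathbf 1/d.$$

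> **Algorithm 2: Pricing by Proportional Demand Experiments**
>
> Start from the demand vector $x_1=\bar x$. For $k=1,2,\dots$, with parameters $(\varepsilon,w,\eta)$ from the schedule in Section 4:
> 1. Draw $J\in\{0,\dots,\log_2(1/\varepsilon)\}$ with $\Pr(J\ge j)=4^{-j}$. Let $\sigma_j=2^{-j}\varepsilon$.
> 2. Call $\mathrm{Bracket}(x_k^+,\varepsilon,\sigma_J)$ and $\mathrm{Bracket}(x_k^-,\varepsilon,\sigma_J)$.
> 3. For $j\le J$, let $G_j$ be $\big[(1+w)\overline P_{\sigma_j}(x_k^+)-(1-w)\underline P_{\sigma_j}(x_k^-)\big]/(2w)$, clipped entrywise to $[-2Z,2Z]$.
> 4. Set $\hat g=G_0+\sum_{j=1}^J4^j(G_j-G_{j-1})$.
> 5. Set $x_{k+1}=\arg\max_{x\in X_\varepsilon}\{\eta\langle\hat g,x\rangle-\mathrm{KL}(x,x_k)\}$.
>
> Stop after $T$ buyers.

By construction $G_0\ge G_1\ge\cdots$. Hence $\hat g\le2Z\mathbf 1$ always, despite the large weights $4^j$.

## 4 REGRET ANALYSIS

We consider two optional curvature conditions. Both are imposed on the interior points with $x_0\ge\delta/2$.

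**Assumption 4 (Strong Concavity).** The function $r+\mu\phi$ is concave for a known $\mu\in(0,1]$.

**Assumption 5 (Smoothness).** The function $r+H\phi$ is convex for a known $H\ge1$.

Entropy is the natural reference because most purchase probabilities are of order at most $1/d$. For example, logit demand has $r(x)=\text{linear}-\phi(x)+|x|\log(1-|x|)$. It satisfies both conditions with $\mu=1$ and $H=O(\delta^{-2})$, for every $d$.

The table defines the exponent $\kappa$ and the schedule. Let $\bar\varepsilon$ be the largest power of two not exceeding $(d/T)^{1/\kappa}$. If $\bar\varepsilon>\varepsilon_0$, the seller simply posts $p=0$ throughout.

| Assumptions | $\kappa$ | $\varepsilon$ | $w$ | $\eta$ | Iterations |
|---|---|---|---|---|---|
| 1–3 | 4 | $\bar\varepsilon$ | $\varepsilon$ | $\varepsilon/(8Z)$ | $\bar\varepsilon^{-2}$ |
| 1–3 and 4 | 3 | $\bar\varepsilon$ | $\varepsilon$ | $1/(8Z+\mu k)$ | $\bar\varepsilon^{-1}$ |
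| 1–3 and 5 | 3 | $\bar\varepsilon$ | $\sqrt\varepsilon$ | $1/(8Z+2H)$ | $\bar\varepsilon^{-1}$ |
| 1–5 | 2 | $\varepsilon_0,\varepsilon_0/2,\dots,\bar\varepsilon$ | $\sqrt\varepsilon$ | $1/(8Z+2H)$ | $\lceil2/(\eta\mu)\rceil$ for each $\varepsilon$ |

The notation $\widetilde O$ hides a fixed polynomial in $\log(dT)$, $M$, $1/\delta$ and, where assumed, $H$ and $1/\mu$.

**Theorem 1.** *In each of the four settings, Algorithm 2 satisfies*
$$\mathrm{Reg}(T)=\widetilde O\big(d^{1/\kappa}\,T^{1-1/\kappa}\big).$$

The bound involves no Lipschitz constant of $D$, no condition number, and no lower bound on the products' optimal market shares.

**Theorem 2.** *There are absolute constants $M,H,\mu,c_0>0$ such that the following holds with $\delta=1/2$. In each of the four settings, for all $d\ge2$, $T\ge1$ and every policy, some demand function satisfying the assumptions of that setting gives*
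$$\mathrm{Reg}(T)\ge c_0\min\big\{T,\ d^{1/\kappa}T^{1-1/\kappa},\ d\sqrt T\big\}.$$

The middle term is the smallest for all $T\ge d$ when $\kappa=2$, for $d\le T\le d^4$ when $\kappa=3$, and for $d\le T\le d^3$ when $\kappa=4$. This gives the minimax rates in Table 1.

**Remark 1.** The minimax statements refer to the class defined by Assumption 1. The hard instances are specified through $v$, and we do not claim that they arise from a distribution of valuations.

## 5 CONCLUSION & FUTURE WORK

For utility-maximizing choice demand, two proportional experiments replace the estimation of a Jacobian, and the resulting regret is optimal over the ranges in Table 1. For $\kappa\in\{3,4\}$ and longer horizons, our bounds do not match, and we do not determine the rate there. Extending the sharp dependence on $d$ to inventory constraints is a natural next step.

## A Frequently Used Notation and Inequalities

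We write $\|u\|_x^2=\sum_{i=1}^dx_iu_i^2$ and $\Gamma(x)=R^\star-r(x)\ge0$. Let
$$W=\{x:\ x\ge\mathbf 1/(dT),\ |x|\le1-\delta/2\},\qquad x^\circ_\varepsilon=(1-16\varepsilon)D(p^\star)+16\varepsilon\bar x\in X_\varepsilon .$$
By Assumption 3, $\|P\|_\infty\le B$ on $W$. This remains true if $\delta/2$ is replaced by $\delta/4$ in the definition of $W$. Any two points of $W$ satisfy $\mathrm{KL}\le2B$.

In the proof of the upper bound, $\varepsilon\in[1/T,\varepsilon_0]$ is a power of two and Assumptions 1–3 hold. The following lemmas are proved in Appendix D.

**Lemma 1.**

(a) *For $p,q\in\mathbb R^d$, $h\ge0$ and $\nu>0$, we have $D(q+h\mathbf 1)\le D(q)$ and*
$$\sum_{i=1}^de^{\nu(p_i-q_i)}\big(D_i(p)-D_i(q)\big)\le1.$$

(b) *If $x\le x'$ lie in $W$, then $P(x)\ge P(x')$ and $\langle x,P(x)-P(x')\rangle\le Z|x'-x|$.*

(c) *If $x,\lambda x\in W$ and $\lambda\le1$, then $P(\lambda x)-P(x)\le Z(1-\lambda)\mathbf 1$.*

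(d) *We have $R^\star\le3B$ and $\Gamma(x_\varepsilon^\circ)\le64B\varepsilon$.*

Part (a) is a form of complete accretivity (Bénilan and Crandall, 1991), and the monotonicity in (b) is familiar from Berry et al. (2013). The quantitative bounds in (b) and (c) come from regularity and take the place of a conditioning assumption.

**Lemma 2.** *Let $w=\varepsilon$, or let $w=\sqrt\varepsilon$ under Assumption 5. For $x\in X_\varepsilon$,*
$$\|\nabla r_w(x)\|_\infty\le2Z,\qquad |r_w(x)-r(x)|=\widetilde O(\varepsilon),\qquad |r(x^+)+r(x^-)-2r(x)|=\widetilde O(\varepsilon).$$
*On $X_\varepsilon$, the function $r_w$ inherits Assumptions 4 and 5 from $r$ with the same constants.*

Lemma 2 controls both the error of the surrogate and the revenue lost by experimenting.

**Lemma 3.** *Consider (3) with $z>0$, $|z|\le1$ and $a\in(0,1]$. Let $b\ge2\cdot\mathbf 1/(dT)$ with $|b|\le1-3\delta/4$. Let $s\in(0,1]$, $h\in[0,3B]$, $\rho>0$, and put $h_t=2he^{-at/(5Z)}+\rho$.*

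(i) *If $b\le z-s\mathbf 1$ and $p_0\le P(b)+h\mathbf 1$, then $p_t\le P(b)+h_t\mathbf 1$.*

(ii) *If $b\ge z+s\mathbf 1$ and $p_0\ge P(b)-h\mathbf 1$, then $p_t\ge P(b)-h_t\mathbf 1$.*

*For each $t$, each conclusion fails with probability at most $8(1/s+t)e^{-s\rho/a}$.*

Lemma 3 quantifies the trade-off between the shift $s$ and the margin $\rho$.

## B Proof of Theorems

Proposition 1 analyzes the inner procedure and Proposition 2 one outer iteration. Proposition 3 supplies the hard instances. All three are proved in Appendix C.

**Proposition 1.** *Let $y\ge(4\varepsilon/d)\mathbf 1$, $|y|\le1-7\delta/8$ and $\sigma_{\rm end}\in[\varepsilon^2,\varepsilon]$. With probability at least $1-e^{-L/2}$, both of the following hold in $\mathrm{Bracket}(y,\varepsilon,\sigma_{\rm end})$.*

(i) *In every epoch $\sigma\le\varepsilon$, we have $\underline P_\sigma(y)\le P(y)\le\overline P_\sigma(y)$ and $\|\overline P_\sigma(y)-\underline P_\sigma(y)\|_y=\widetilde O(\sigma)$.*

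(ii) *Every run, of accuracy $\sigma$ and length $n$, earns at least $n(r(y)-\widetilde O(\sigma))$.*

**Proposition 2.** *Condition on the history before iteration $k$, and let the iteration run to completion. It lasts at least $d/\varepsilon^2$ rounds and has expected regret*
$$\widetilde O(d/\varepsilon^2)\,(\Gamma(x_k)+\varepsilon). \tag{4}$$
*Let $\mu'=\mu$ under Assumption 4 and $\mu'=0$ otherwise, and put*
$$\Lambda_k=(1/\eta-\mu')\,\mathrm{KL}(x_\varepsilon^\circ,x_k)-(1/\eta)\,\mathbb E\,\mathrm{KL}(x^\circ_\varepsilon,x_{k+1}).$$
*For the schedules with $w=\varepsilon$ and with $w=\sqrt\varepsilon$, respectively,*
$$\Gamma(x_k)\le\Lambda_k+\widetilde O(\varepsilon+\eta),\qquad\qquad \mathbb E\,\Gamma(x_{k+1})\le\Lambda_k+\widetilde O(\varepsilon). \tag{5}$$

**Proposition 3.** *Fix one of the four settings, $d\ge2$, and $\varepsilon>0$ below a small absolute constant. There are demand functions $D^\omega$, $\omega\in\{\pm1\}^{\lfloor d/2\rfloor}$, that satisfy the assumptions of the setting with $\delta=1/2$ and absolute $M,H,\mu$. For every $p\in\mathbb R^d$ they have the following properties.*

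(i) *Under $D^\omega$, we have $R^\star-R(p)\ge\Omega(\varepsilon/d)\cdot\#\{j:\omega_j(p_{2j}-p_{2j-1})\le0\}$.*

(ii) *If $\omega,\omega'$ differ in one coordinate, the Kullback–Leibler divergence between their choice distributions at $p$ is $O(\varepsilon^\kappa/d+\varepsilon^2/d^2)$.*

### B.1 Proof of Theorem 1

If $\bar\varepsilon>\varepsilon_0$, Lemma 1(d) bounds the regret by $3BT=\widetilde O(\bar\varepsilon T)$. Otherwise $\bar\varepsilon\in[1/T,\varepsilon_0]$.

By Proposition 2, each complete schedule lasts at least $d/\bar\varepsilon^\kappa\ge T$ rounds. Since $R^\star-R(p_t)\ge0$ in every round, it suffices to bound the regret of the complete schedule by $\widetilde O(d/\bar\varepsilon^{\kappa-1})=\widetilde O(\bar\varepsilon T)$.

**Regularity only.** Summing the first inequality of (5) over $\bar\varepsilon^{-2}$ iterations gives $\sum_k\mathbb E\Gamma(x_k)\le2B/\eta+\widetilde O(1/\bar\varepsilon)=\widetilde O(1/\bar\varepsilon)$. By (4), the regret is $\widetilde O(d/\bar\varepsilon^3)$.

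**Strong concavity.** Here $1/\eta_k-\mu=1/\eta_{k-1}$, so the terms $\mathbb E\Lambda_k$ telescope to at most $16ZB$. Also $\sum_k(\bar\varepsilon+\eta_k)=\widetilde O(1)$. Thus $\sum_k\mathbb E\Gamma(x_k)=\widetilde O(1)$, and the regret is $\widetilde O(d/\bar\varepsilon^2)$.

**Smoothness.** Summing the second inequality of (5) and using $\Gamma(\bar x)\le4B$ again gives $\sum_k\mathbb E\Gamma(x_k)=\widetilde O(1)$. The regret is $\widetilde O(d/\bar\varepsilon^2)$.

**Both conditions.** Call the $\widetilde O(1)$ iterations that share a value of $\varepsilon$ a stage. Let $A_\varepsilon=\mathbb E\,\mathrm{KL}(x^\circ_\varepsilon,x_k)$ at the start of that stage.

Since $\Gamma\ge0$, (5) shows that each iteration multiplies this expectation by at most $1-\eta\mu$ and adds $\widetilde O(\varepsilon)$. At the end of the stage it is therefore at most $A_\varepsilon/4+\widetilde O(\varepsilon)$. Replacing $x^\circ_\varepsilon$ by $x^\circ_{\varepsilon/2}$ adds at most $16B\varepsilon$, because $\mathrm{KL}(\cdot,x)$ is $B$-Lipschitz in $\ell_1$ on $W$. Hence
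$$A_{\varepsilon/2}\le A_\varepsilon/4+\widetilde O(\varepsilon),\qquad A_{\varepsilon_0}\le2B=\widetilde O(\varepsilon_0).$$
It follows that $A_\varepsilon=\widetilde O(\varepsilon)$ uniformly over stages.

By (5), every iterate produced in stage $\varepsilon$ has expected gap $\widetilde O(\varepsilon)$. So does the first iterate of the stage, which is either $\bar x$ or was produced in stage $2\varepsilon$. By (4), the stage has regret $\widetilde O(d/\varepsilon)$. These bounds sum to $\widetilde O(d/\bar\varepsilon)$. ∎

### B.2 Proof of Theorem 2

We use Assouad's method. Apply Proposition 3 with $\varepsilon=c'\min\{1,(d/T)^{1/\kappa},d/\sqrt T\}$ for a small absolute $c'$.

By part (ii) and the chain rule, the laws of the full history under neighboring $\omega,\omega'$ have divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Draw $\omega$ uniformly. For each $t$ and $j$, the event $\omega_j(p_{t,2j}-p_{t,2j-1})\le0$ then has probability at least $1/4$. Part (i) gives average regret at least $T\lfloor d/2\rfloor\cdot\Omega(\varepsilon/d)=\Omega(\varepsilon T)$. ∎

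## C Proof of Propositions

### C.1 Proof of Proposition 1

For $\sigma\le2\varepsilon_0$ define
$$y^\sigma=y+\tfrac{2\sigma}{d}\mathbf 1,\qquad y_\sigma=\max\{y-\tfrac{2\sigma}d\mathbf 1,\ y/2\},\qquad I_\sigma=\{p:\ P(y^\sigma)-2\sigma\mathbf 1\le p\le P(y_\sigma)+2\sigma\mathbf 1\}.$$
Every vector between $y_\sigma$ and $y^\sigma$ is an admissible $b$ in Lemma 3. By Lemma 1(b), the boxes $I_\sigma$ increase with $\sigma$ and lie in $[-2B,2B]^d$.

We apply Lemma 3 a bounded number of times per run, conditionally on its starting point. Each application has $s\rho/a=L$ and $s\ge1/(dT^4)$. The number of rounds is polynomial in $d,T,Z,L$. For large $C_0$, a union bound shows that all these conclusions hold in all rounds with probability at least $1-e^{-L/2}$. We work on this event. At the end of a run, $h_n\le6Be^{-L}+\rho\le2\rho$.

**Endpoints.** Every target $z$ of epoch $\sigma$ satisfies $y_\sigma+(\sigma/d)\mathbf 1\le z\le y^\sigma-(\sigma/d)\mathbf 1$. Apply both parts of Lemma 3 with $(s,\rho,h)=(\sigma/d,\sigma,3B)$. A run that starts in $[-2B,2B]^d$ then ends in $I_\sigma$. By induction, every run ends in $I_\sigma$, and every run except the first starts in $I_{2\sigma}$.

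**Proof of (i).** Let $\sigma\le\varepsilon$, and consider the run with target $y-s\mathbf 1$, where $s=\sigma^2/(\rho d)$. Apply Lemma 3(ii) with $b=y$ and Lemma 3(i) with $b=y-2s\mathbf 1\ge y/2$, both with $h=3B$. This gives
$$0\le p_n+2\rho\mathbf 1-P(y)\le4\rho\mathbf 1+\big[P(y-2s\mathbf 1)-P(y)\big].$$
By Lemma 1(b), the bracketed vector is nonnegative, and its inner product with $y$ is at most $2Z\cdot2sd=4Z\sigma^2/\rho$.

Put $u=\overline P_\sigma(y)-P(y)$, so that $0\le u\le2B\mathbf 1$. Since $\overline P_\sigma(y)$ is a minimum over all margins, Markov's inequality gives
$$\sum_{i:\,u_i>5\rho}y_i\le4Z\sigma^2/\rho^2\qquad\text{for every }\rho\in\{\sigma,2\sigma,4\sigma,\dots,1\}.$$
Split the coordinates into those with $u_i\le5\sigma$, those with $5\rho<u_i\le10\rho$ for some $\rho<1$, and those with $u_i>5$. Then
$$\|u\|_y^2\le25\sigma^2+400Z\sigma^2\log_2(1/\sigma)+16B^2Z\sigma^2=\widetilde O(\sigma^2).$$
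For $\underline P_\sigma(y)$ the argument is the same, using Lemma 3(i) with $b=y$ and Lemma 3(ii) with $b=y+2s\mathbf 1$.

**Proof of (ii).** Apply Lemma 3(ii) with $b=y^{2\sigma}$, $(s,\rho)=(\sigma/d,\sigma)$ and $h=4\sigma$. For the very first run take $h=B$, which is $\widetilde O(\sigma)$ because $\sigma=\varepsilon_0$. Throughout the run,
$$p_t\ge P(y^{2\sigma})-\widetilde O(\sigma)\mathbf 1. \tag{6}$$

Next we claim that $\sum_iz_i|p_{n,i}-p_{0,i}|=\widetilde O(\sigma)$. For the first run, the left side is at most $2B=\widetilde O(\varepsilon_0)$. Otherwise both endpoints lie in $I_{2\sigma}$. Since $z\le2y_{2\sigma}+(\sigma/d)\mathbf 1$, Lemma 1(b) bounds the left side by $16Z\sigma+2B\sigma+8\sigma$.

Summing (3) gives $\sum_t\xi_{t,i}=nz_i+z_i(p_{n,i}-p_{0,i})/a$. As $1/a\le n$ and $\|z-y\|_1\le\sigma$, we obtain $\|\sum_t\xi_t-ny\|_1=\widetilde O(\sigma n)$. Combining this with (6) and Lemma 1(b),
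$$\sum_t\langle p_t,\xi_t\rangle\ge n\langle P(y^{2\sigma}),y\rangle-\widetilde O(\sigma n)\ge n\,r(y)-\widetilde O(\sigma n).\qquad∎$$

### C.2 Proof of Proposition 2

Write $x=x_k$, $x'=x_{k+1}$, $x^\circ=x^\circ_\varepsilon$ and $g=\nabla r_w(x)$. Since $w\le\delta/16$, both $x^+$ and $x^-$ satisfy the hypotheses of Proposition 1.

A price moves by at most $dT$ per round, and the vectors $G_j$ are clipped. All quantities below are therefore bounded by a fixed polynomial in $d,T,Z,L$. For large $C_0$, the failure events of Proposition 1 contribute at most $T^{-4}$ to each expectation, and we absorb this contribution.

**Length and regret.** Epoch $\sigma$ lasts between $d/\sigma^2$ and $\widetilde O(d/\sigma^2)$ rounds. Epoch $\varepsilon$ is always reached, and epoch $\sigma_j$ is reached with probability $4^{-j}$. The expected length is thus $\widetilde O(d/\varepsilon^2)$, and the expected sum of $\sigma n$ over all runs is $\widetilde O(d/\varepsilon)$.

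Given $J$, the two calls have the same deterministic length. Proposition 1(ii) and the bound on $r(x^+)+r(x^-)-2r(x)$ in Lemma 2 now give (4).

**Gradient estimate.** Let $m=\log_2(1/\varepsilon)$. For the analysis, continue both calls down to $\sigma_m=\varepsilon^2$, so that $G_0,\dots,G_m$ are defined and independent of $J$. Then $\mathbb E\hat g=\mathbb EG_m$.

By (2), Proposition 1(i) and $\|g\|_\infty\le2Z$, outside the failure events we have $G_j\ge g$ and $\|G_j-g\|_x=\widetilde O(2^{-j}\varepsilon/w)$. Since $x^\circ\ge0$ and $w\ge\varepsilon$,
$$\mathbb E\langle g-\hat g,x^\circ-x\rangle\le\mathbb E\|G_m-g\|_x+T^{-4}=\widetilde O(\varepsilon). \tag{7}$$
Minkowski's inequality gives
$$\big(\mathbb E\|\hat g-g\|_x^2\big)^{1/2}\le\sum_{j=0}^m4^j\Pr(J\ge j)^{1/2}\,\widetilde O(2^{-j}\varepsilon/w)=\widetilde O(\varepsilon/w). \tag{8}$$

**Mirror step.** Suppose $2\eta u\le\mathbf 1$. Maximizing over $x'\ge0$ and using $e^t\le1+t+t^2$ for $t\le1$ gives
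$$\langle u,x'-x\rangle-\frac{\mathrm{KL}(x',x)}{2\eta}\le\frac1{2\eta}\sum_ix_i(e^{2\eta u_i}-1-2\eta u_i)\le2\eta\|u\|_x^2. \tag{9}$$
This applies to $u=g$ and to $u=\hat g-g$, because $\hat g\le2Z\mathbf 1$ and $\eta\le1/(8Z)$.

Optimality of $x'$ gives
$$\eta\langle\hat g,x^\circ-x'\rangle\le\mathrm{KL}(x^\circ,x)-\mathrm{KL}(x^\circ,x')-\mathrm{KL}(x',x).$$
Concavity of $r_w+\mu'\phi$ gives $r_w(x^\circ)-r_w(x)+\mu'\mathrm{KL}(x^\circ,x)\le\langle g,x^\circ-x\rangle$. We decompose
$$\langle g,x^\circ-x\rangle=\langle\hat g,x^\circ-x'\rangle+\langle g-\hat g,x^\circ-x\rangle+\langle\hat g-g,x'-x\rangle+\langle g,x'-x\rangle.$$
Taking expectations and using (7)–(9),
$$r_w(x^\circ)-r_w(x)\le\Lambda_k+\widetilde O\Big(\varepsilon+\frac{\eta\varepsilon^2}{w^2}\Big)+\mathbb E\Big[\langle g,x'-x\rangle-\frac{\mathrm{KL}(x',x)}{2\eta}\Big].$$

If $w=\varepsilon$, the last bracket is at most $8\eta Z^2$ by (9). If $w=\sqrt\varepsilon$, it is at most $r_w(x')-r_w(x)$, because $r_w+H\phi$ is convex and $H\le1/(2\eta)$. In both cases, Lemma 2 and Lemma 1(d) turn the resulting inequality into (5). ∎

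### C.3 Proof of Proposition 3

Take $w=\sqrt\varepsilon$ if Assumption 5 is required and $w=\varepsilon$ otherwise. Take $\ell=\sqrt\varepsilon$ if Assumption 4 is required and $\ell=1$ otherwise. In every case
$$\varepsilon\le w\le\ell,\qquad\varepsilon\le\ell^2,\qquad(\varepsilon w/\ell)^2=\varepsilon^\kappa.$$
Let $K_b=[\frac14-\frac b8,\frac14+\frac b8]$. Implied constants are absolute. We fix a small absolute $c>0$ and then take $\varepsilon$ small.

**Base instance.** Define
$$f(y)=-y\log y+\int_0^y(y-t)\Big(\frac1t-\frac{\varepsilon}{\ell^2}\Big)1_{K_\ell}(t)\,dt,$$
$$f_0(\lambda)=\lambda\log(1-\lambda)+A\lambda-\frac\varepsilon{w^2}\int_0^\lambda(\lambda-t)1_{K_w}(t)\,dt,$$
where $A=O(1)$ is chosen below. Both functions are concave and $C^1$. We have $-f''=\varepsilon/\ell^2$ inside $K_\ell$ and $-f''=1/y$ outside it, while $-f_0''\ge\varepsilon/w^2$ inside $K_w$.

Put $Q(y)=f(y)/y$ and $Q_0(\lambda)=f_0(\lambda)/\lambda$. The base utility and its revenue are
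$$\bar v(x)=\int_0^{|x|}Q_0+\frac1d\sum_i\int_0^{dx_i}Q,\qquad \bar r(x)=f_0(|x|)+\frac1d\sum_if(dx_i).$$
The identity $-y^2Q'(y)=-\int_0^ytf''(t)\,dt$ and its analogue for $Q_0$ show that $Q,Q_0$ are $C^1$, with
$$-yQ'(y)\in[\tfrac13,1],\qquad-(1-\lambda)Q_0'(\lambda)\in[1,3]. \tag{10}$$

**Perturbation.** Fix a smooth $\psi$, supported in $(-\frac18,\frac18)$, with $\psi(t)=t$ for $|t|\le\frac1{16}$. For $\omega\in[-1,1]^{\lfloor d/2\rfloor}$ set $\theta_{2j-1}=\omega_j=-\theta_{2j}$, and set $\theta_d=0$ if $d$ is odd. With $\alpha=(|x|-\frac14)/w$ and $\beta_i=(dx_i-\frac14)/\ell$, define
$$v^\omega(x)=\bar v(x)+\frac{c\varepsilon w}d\sum_i\theta_i\psi(\alpha)\psi(\beta_i).$$
Then $P_i(x)=\log x_0-\log(dx_i)+O(1)$, which gives the price bound in Assumption 3. The revenue is
$$r^\omega=\bar r+\frac{c\varepsilon}d\sum_i\theta_i\Psi(\alpha,\beta_i),$$
where
$$\Psi(\alpha,\beta)=(\tfrac14+w\alpha)\psi'(\alpha)\psi(\beta)+\tfrac w\ell(\tfrac14+\ell\beta)\psi(\alpha)\psi'(\beta).$$

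**Curvature of revenue.** The function $\Psi$ has bounded second derivatives and vanishes unless $|\alpha|,|\beta|<\frac18$. Along any line, the second derivative of $r^\omega-\bar r$ is therefore at most $O(c)$ times
$$\varepsilon\dot\alpha^2\,1\{|\alpha|<\tfrac18\}+\frac\varepsilon d\sum_i\dot\beta_i^2\,1\{|\beta_i|<\tfrac18\}$$
in absolute value. The second derivative of $-\bar r$ is at least this quantity almost everywhere. For small $c$, it follows that
$$r^\omega-\tfrac12\bar r\quad\text{and}\quad\tfrac32\bar r-r^\omega\quad\text{are concave.} \tag{11}$$
This gives Assumption 2.

If $\ell=\sqrt\varepsilon$, then $-f''(y)\ge1/(8y)$, so Assumption 4 holds with $\mu=1/16$. If $w=\sqrt\varepsilon$, then $f_0''=O(1)$ on $(0,3/4]$. Together with $-f''(y)\le1/y$ and $(\sum_i\dot x_i)^2\le\sum_i\dot x_i^2/x_i$, this gives Assumption 5 with $H=O(1)$.

**Utility maximization and substitution.** Regard $v^\omega$ as a function of $(x_0,\dots,x_d)$ by writing $|x|=1-x_0$. Its negative Hessian is $\operatorname{diag}(1/m_k)+E$, where $E$ has zero diagonal.

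The perturbation contributes $O(c\varepsilon/w)$ to entry $(0,0)$ and $O(c\varepsilon/\ell)$ to entries $(0,i)$ and $(i,0)$. It contributes $O(cd\varepsilon w/\ell^2)$ to entry $(i,i)$, and only when $x_i\le1/d$. It affects no other entry. By (10), for small $c$,
$$m_k/x_k\in[\tfrac14,4],\qquad\max_{k,l}|E_{kl}|=O(c).$$
The matrix is positive definite, since $\|\dot x\|_1^2\le\sum_k\dot x_k^2/x_k$. The $k$th partial derivative of $v^\omega$ tends to $+\infty$ as $x_k\to0$. Thus the maximizer $D^\omega(p)$ is unique and interior, and it is $C^1$ in $(p,\omega)$.

Suppose a parameter changes the gradient of $v^\omega(x)-\langle p,x\rangle$ at rate $\tau\in\mathbb R^{d+1}$. Differentiating the optimality conditions under the constraint $\sum_{k=0}^dx_k=1$ gives
$$\dot x=N(\tau-E\dot x),\qquad N=\operatorname{diag}(m)-\frac{mm^\top}{\sum_km_k}.$$
Let $\bar\tau=\sum_kx_k|\tau_k|$. For any $\tau$ we have $|(N\tau)_k|=O(x_k(|\tau_k|+\bar\tau))$. Also $\|E\dot x\|_\infty=O(c)\|\dot x\|_1$. Hence $\|\dot x\|_1\le O(\bar\tau)+O(c)\|\dot x\|_1$, so $\|\dot x\|_1=O(\bar\tau)$ and
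$$\dot x_k=(N\tau)_k+O(c\,x_k\bar\tau). \tag{12}$$
Raising $p_i$ corresponds to $\tau=-e_i$. For $k\ne i$, (12) gives $\dot x_k\ge x_kx_i(1/64-O(c))>0$. This proves Assumption 1.

**Optimum.** Let $\omega$ be a sign vector, and define $x^\omega$ by $\beta_i=c\theta_i/4$. Since $\sum_i\theta_i=0$, this point has $\alpha=0$. There,
$$\partial_ir^\omega=f_0'(\tfrac14)+f'(\tfrac14)-\frac{\varepsilon\beta_i}\ell+\frac{c\varepsilon\theta_i}{4\ell}+\frac{c^2\varepsilon}{2d}\sum_k\theta_k^2 .$$
The third and fourth terms cancel, and the rest depends on neither $i$ nor $\omega$. Choose $A=O(1)$ to make it zero. Then $x^\omega$ maximizes $r^\omega$ and has no-purchase probability $3/4$. This completes Assumption 3.

**Proof of (i).** Let $x=D^\omega(p)$, so that $p=P(x)$. By (11), $R^\star-r^\omega(x)$ is at least half the Bregman divergence of $-\bar r$ between $x$ and $x^\omega$. Each coordinate with $|\beta_i-c\theta_i/4|\ge c/8$ therefore contributes at least $c^2\varepsilon/(256d)$ to the gap.

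Suppose neither coordinate of pair $j$ is of this kind. Then $\omega_j(\beta_{2j-1}-\beta_{2j})\ge c/4$. The part of the price perturbation that comes from $\alpha$ is common to all products. By (10),
$$\omega_j(p_{2j}-p_{2j-1})\ge\tfrac89\cdot\tfrac{c\ell}4-O(c\varepsilon w/\ell)>0,$$
because $\varepsilon w/\ell^2\le w$ is small. This proves (i).

**Proof of (ii).** Fix $p$ and move $\omega_j$ from $-1$ to $1$. The corresponding $\tau$ has $\tau_0=O(\varepsilon/d)$. For the two products in pair $j$ it has $\tau_i=O(\varepsilon w/\ell)$, and $\tau_i=0$ unless $x_i\le1/d$. All other entries vanish. Thus $\bar\tau=O(\varepsilon/d)$, and (12) gives
$$|\dot x_k|/x_k=O(\varepsilon/d+|\tau_k|).$$
Along the path, every probability changes by a factor $1+O(\varepsilon/d)$, with at most two exceptions. An exceptional probability is $O(1/d)$ throughout and changes by a factor $1+O(\varepsilon/d+\varepsilon w/\ell)$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives $O(\varepsilon^2/d^2+(\varepsilon w/\ell)^2/d)$. ∎

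## D Proof of Supporting Results

### D.1 Proof of Lemma 1

**(a)** Let $U(p)=\max_{x\in\Delta}\{v(x)-\langle p,x\rangle\}$. The maximizer is unique, so $\nabla U=-D$. The difference
$$U(q)-U(q+h\mathbf 1)=\int_0^h\big(1-D_0(q+t\mathbf 1)\big)\,dt$$
is nonincreasing in $q_i$. Differentiating in $q_i$ gives $D_i(q+h\mathbf 1)\le D_i(q)$.

Let $S=\{i:p_i>q_i+h\}$. Move from $q+h\mathbf 1$ to $p$ by first raising the prices in $S$ and then lowering the others. The first move weakly increases every probability outside $S$, including no purchase. The second weakly decreases every probability in $S$. Therefore
$$\sum_{i\in S}D_i(p)\le\sum_{i\in S}D_i(q+h\mathbf 1)\le\sum_{i\in S}D_i(q). \tag{13}$$
Integrating against $\nu e^{\nu h}\,dh$ over $h\ge0$ gives $\sum_i(e^{\nu(p_i-q_i)}-1)_+(D_i(p)-D_i(q))\le0$. The remaining weights $\min\{e^{\nu(p_i-q_i)},1\}$ contribute at most $|D(p)|\le1$.

**(b)** Suppose first that $x<x'$ in every coordinate. Applying (13) with $h=0$, $p=P(x')$ and $q=P(x)$ forces $S=\emptyset$. The gradient of a differentiable concave function is continuous, so $P(x)\ge P(x')$ whenever $x\le x'$.

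Let $x\in W$ and $u\ge0$ with $|u|=1$. We have $|r|\le B$ at both $x$ and $x+\delta u/4$. Concavity gives
$$r(x+tu)-r(x)\ge-8Bt/\delta\qquad(0\le t\le\delta/4). \tag{14}$$
Chaining (14) along the segment from $x$ to $x'$,
$$\langle x,P(x)-P(x')\rangle=r(x)-r(x')+\langle x'-x,P(x')\rangle\le(8B/\delta+B)|x'-x|\le Z|x'-x|.$$

**(c)** Take right difference quotients in direction $e_i$ in the identity $v(x)-v(\lambda x)=\int_\lambda^1r(tx)\,dt/t$. By (14), $P_i(x)-\lambda P_i(\lambda x)\ge-(8B/\delta)(1-\lambda)$. Hence $P_i(\lambda x)-P_i(x)\le(B+8B/\delta)(1-\lambda)$.

**(d)** By the same identity and continuity of $v$, the function $F_\lambda(x)=(v(x)-v(\lambda x))/(1-\lambda)$ is concave on all of $\Delta$ for $\lambda\in(0,1)$. Since $x^\star=D(p^\star)$ is preferred to $\lambda x^\star$ at prices $p^\star$, we have $F_\lambda(x^\star)\ge R^\star$. At interior points, $F_\lambda\to r$ as $\lambda\uparrow1$. Thus, for $\zeta\in(0,1)$,
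$$r((1-\zeta)x^\star+\zeta\bar x)\ge(1-\zeta)R^\star-\zeta B.$$
At $\zeta=1/2$ the left side is at most $B$, so $R^\star\le3B$. Taking $\zeta=16\varepsilon$ gives the second claim. ∎

### D.2 Proof of Lemma 2

All points $\lambda x$ with $|\lambda-1|\le w$ lie in $W$. By Lemma 1(b,c), $0\le P(x^-)-P(x^+)\le2Zw\mathbf 1$. Then (2) gives $\|\nabla r_w(x)\|_\infty\le B+Z\le2Z$.

Let $F(\lambda)=r(\lambda x)=\lambda\langle P(\lambda x),x\rangle$. The same two parts of Lemma 1 give $|F(1\pm t)-F(1)|=\widetilde O(t)$ for $0\le t\le w$. This proves both approximation bounds when $w=\varepsilon$.

Under Assumption 5, $F$ is concave and $F(\lambda)+H\phi(\lambda x)$ is convex. Since $\frac{d^2}{d\lambda^2}\phi(\lambda x)=|x|/\lambda\le2$, we obtain $|F(1+t)+F(1-t)-2F(1)|\le2Ht^2$. Consequently,
$$\frac{F(1+t)}{1+t}+\frac{F(1-t)}{1-t}=\frac{F(1+t)+F(1-t)-t\,(F(1+t)-F(1-t))}{1-t^2}=2F(1)+\widetilde O(t^2).$$
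By (1), both errors are $\widetilde O(w^2)$, which is $\widetilde O(\varepsilon)$ when $w=\sqrt\varepsilon$.

Finally, $\phi(\lambda x)/\lambda-\phi(x)=|x|\log\lambda$ is linear in $x$. The average in (1) therefore preserves concavity of $r+\mu\phi$ and convexity of $r+H\phi$. ∎

### D.3 Proof of Lemma 3

Let $\nu=s/a$ and $\beta_t=\frac h{3Z}(1-\frac a{5Z})^t\le\delta/9$. Then $(1\pm\beta_t)b\in W$ and $5Z(\beta_t-\beta_{t+1})=a\beta_t$. We write $\mathbb E_t$ for expectation given the history before $\xi_t$.

**(i)** Define the moving barrier $q_t=P((1-\beta_t)b)+3Z\beta_t\mathbf 1$. Lemma 1(a–c) gives
$$q_0\ge p_0,\qquad q_t\le P(b)+4Z\beta_t\mathbf 1,\qquad q_t-q_{t+1}\le a\beta_t\mathbf 1,\qquad D(q_t)\le(1-\beta_t)b.$$
Choose weights $\gamma_i=1/(e^{s/z_i}-1)$. For $u\in(0,1)$ we have $u\le e^u-1\le u/(1-u)$. Hence $b_i\le z_i-s\le s\gamma_i\le z_i$. Also $\gamma_i\ge1/(e-1)\ge1/2$.

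Let $\Phi_t=\sum_i\gamma_ie^{\nu(p_{t,i}-q_{t,i})}$. The weights are chosen so that $\gamma_i\,\mathbb E_t[e^{s\xi_{t,i}/z_i}]=\gamma_i+D_i(p_t)$. Using Lemma 1(a) in the second line,
$$\begin{aligned}\mathbb E_t\Phi_{t+1}&\le e^{-s(1-\beta_t)}\sum_ie^{\nu(p_{t,i}-q_{t,i})}\big(\gamma_i+D_i(p_t)\big)\\&\le1+e^{-s(1-\beta_t)}\sum_ie^{\nu(p_{t,i}-q_{t,i})}\big(\gamma_i+(1-\beta_t)b_i\big)\\&\le1+e^{-s(1-\beta_t)}\big(1+s(1-\beta_t)\big)\Phi_t\ \le\ 1+\Phi_t.\end{aligned}$$
Since $\Phi_0\le1/s$, Markov's inequality gives
$$\Pr\big(\max_i(p_{t,i}-q_{t,i})>\rho\big)\le2(1/s+t)e^{-\nu\rho}.$$
The claim follows from $4Z\beta_t\le2he^{-at/(5Z)}$.

**(ii)** Now let $q_t=P((1+\beta_t)b)-3Z\beta_t\mathbf 1$. Lemma 1(a–c) gives
$$q_0\le p_0,\qquad q_t\ge P(b)-4Z\beta_t\mathbf 1,\qquad q_{t+1}-q_t\le a\beta_t\mathbf 1,\qquad D(q_t)\ge(1+\beta_t)b.$$
Choose $\gamma_i=1/(1-e^{-s/z_i})\ge1$. Since $1-e^{-u}\ge u/(1+u)$, we have $s\gamma_i\le z_i+s\le b_i$.

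Let $\Phi_t=\sum_i\gamma_ie^{\nu(q_{t,i}-p_{t,i})}$. Applying Lemma 1(a) with the two price vectors exchanged,
$$\mathbb E_t\Phi_{t+1}\le e^{s(1+\beta_t)}\sum_ie^{\nu(q_{t,i}-p_{t,i})}\big(\gamma_i-D_i(p_t)\big)\le e^{s(1+\beta_t)}\big[1+(1-s(1+\beta_t))\Phi_t\big]\le8+\Phi_t.$$
Again $\Phi_0\le1/s$, and Markov's inequality completes the proof. ∎
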